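# Thompson Sampling without Injected Noise: Experience Replay Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin implementations of Thompson sampling explore by adding Gaussian noise to gradient steps, and they treat minibatch noise as an error. We prove that minibatch noise can do the exploring by itself. Our learner fits a model with two single-sample gradient steps per observation, one on the new observation and one on a record replayed uniformly from its buffer. It always acts greedily. Started from an optimistic prior, it has $\tilde O(\sqrt T)$ frequentist regret, and polylogarithmic regret on each instance, in episodic problems built from finitely many unknown distributions on a finite set. These include bandits and tabular and factored Markov decision processes (MDPs). Two runs of the procedure attain the minimax rate $\tilde O(\sqrt{H^3SAT})$ in tabular MDPs. If the replay step is deleted and the prior is kept, the regret can be nearly linear. In linear bandits with nondegenerate reward noise, the same mechanism gives $\tilde O(d^{3/2}\sqrt T)$ regret without any optimistic prior. The proofs rest on a general regret lemma for samplers that are far from mixing between rounds.

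## 1 Introduction

Thompson sampling (Thompson, 1933) explores by acting greedily on a model drawn from the posterior. Such draws are expensive for most models of interest, and inaccurate ones can cause linear regret (Phan et al., 2019). Mazumdar et al. (2020) asked whether a fixed amount of computation per round can suffice. They proposed a warm-started stochastic gradient Langevin chain with a constant number of steps and a constant batch size.

Later work added momentum (Zheng et al., 2024), reduced the chain to one step per reward (Wang et al., 2025), and treated contextual bandits and reinforcement learning (Xu et al., 2022; Ishfaq et al., 2024). In the last two settings, the guarantees require a number of full-gradient steps per round that grows with a condition number. All of these methods explore through injected Gaussian noise, as does the stochastic gradient method of Ding et al. (2021).

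A learner trained by experience replay (Lin, 1992) is already random, because its minibatches are. On a fixed data set, the stationary law of stochastic gradient descent can resemble a posterior (Ahn et al., 2012; Mandt et al., 2017). Schaul et al. (2022) observed that the greedy policy of a deep Q-network changes rapidly during training, and gave evidence that these changes act as exploration. To our knowledge, there is no regret guarantee for exploration driven by replay noise alone. The difficulty is that this noise persists over a sizeable fraction of the run. It determines which data are collected, and those data in turn determine its size.

**Contributions.** We prove that replay noise explores efficiently, with batch size one and one replayed record per observed record.

Section 3 identifies the right scale for the noise. At the step size of Mazumdar et al. it does not decay, so their stochastic gradient convergence theorem fails as stated. At a step size smaller by roughly the sample size, it has the scale of a tempered posterior. With no replay at all, the regret can be nearly linear.

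Section 4 contains the regret bounds. For an episodic MDP with $S$ states, $A$ actions and horizon $H$, greedy planning in one model trained by replay has regret $\tilde O(H^2S\sqrt{AT})$ after $T$ episodes. Two such models give the minimax rate $\tilde O(\sqrt{H^3SAT})$. Both bounds follow from Theorem 2, which covers any class of decision trees and also gives polylogarithmic gap-dependent regret. Theorem 3 treats linear function approximation in bandits and matches the rate of linear Thompson sampling (Agrawal and Goyal, 2013).

The closest earlier methods add a dedicated source of randomness. Bootstrap methods resample the history or maintain an ensemble of resampled histories (Osband et al., 2016; Kveton et al., 2019; Pacchiano et al., 2021). Tiapkin et al. (2023) randomize the learning rates of an ensemble. We borrow the optimistic pseudo-outcome from Szita and Lőrincz (2008) and Tiapkin et al. (2022). Our two-run variant lets the planner choose among models, as in Asmuth et al. (2009), Agrawal and Jia (2017) and Tiapkin et al. (2022), who draw these models afresh from a posterior.

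## 2 Preliminaries

There are $K$ arms. Each pull of arm $a$ returns an independent outcome with unknown law $p_a$ on a set $\mathcal X$ of size $S$.

A *policy* is a decision tree whose leaves all have depth $H$. An internal node $v$ pulls an arm $a(v)$. On outcome $x$ it earns a known reward $r(v,x)\ge0$ and moves to the child $vx$. The rewards along each path sum to at most one. Shallower trees can be padded with a dummy arm.

The learner is given a finite set $\Pi$ of policies, each involving at most $k\le K$ distinct arms. In rounds $t=0,\dots,T-1$ it runs a policy $\pi_t\in\Pi$ and observes the $H$ resulting *records* $(a,x)$. Let $V^\pi$ be the expected reward of $\pi$, and fix an optimal policy $\pi^*$. The regret is
$$R(T)=\sum_{t<T}\Delta_t,\qquad \Delta_t=V^{\pi^*}-V^{\pi_t}.$$
We write $\Delta$ for the smallest positive value of $V^{\pi^*}-V^\pi$ over $\Pi$.

This framework covers several standard problems.

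- A multi-armed bandit has $H=k=1$.
- In a *tabular MDP*, an arm is a state-action pair, possibly indexed by the stage, and its outcome is the next state. The initial state is fixed, rewards depend on the stage, state and action, and $\Pi$ contains all deterministic Markov policies.
- In a factored MDP, or a fully observed causal bandit with known graph, an arm is a row of a conditional probability table. Here $K$ can be exponentially smaller than the number of states.

A *model* $\theta$ assigns to each arm a probability vector $\theta_a$ on $\mathcal X\cup\{\star\}$. The fictitious outcome $\star$ pays $2$ and ends the episode. The *model value* of a policy is its expected reward under $\theta$. If there are two models, the model value is maximized over the choice of a model at each node. We assume access to a planner that maximizes the model value over $\Pi$. In a tabular MDP this is backward induction.

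> **Algorithm 1: Greedy planning with replay**
>
> **Input:** gain $c$, prior size $n_0\ge c$, number of runs $J\in\{1,2\}$.
>
> For each arm $a$, put $n_0$ copies of $(a,\star)$ in the buffer and set $n_a=n_0$. In each run, set $\theta_a=e_\star$.
>
> **For** $t=0,\dots,T-1$, play a policy of largest model value. Then, for each observed record $(a,x)$ in turn, append it to the buffer, increase $n_a$ by one, and do the following in each run.
>
> 1. *Online step.* Set $\theta_a\leftarrow\theta_a+\frac1{n_a}(e_x-\theta_a)$.
> 2. *Replay step.* Draw $(a',x')$ uniformly from the buffer and set $\theta_{a'}\leftarrow\theta_{a'}+\frac c{n_{a'}}(e_{x'}-\theta_{a'})$.

Here $e_x$ is the point mass at $x$. Both updates are gradient steps on the loss $\frac12\|\theta_a-e_x\|^2$ of one record. The runs share the buffer and differ only in their independent draws.

For a confidence level $\delta\in(0,1)$, let $\kappa=k$ if $J=1$ and $\kappa=1$ if $J=2$. We set
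$$\ell=\log(4SKHT/\delta),\qquad c=C_1\kappa\ell^3,\qquad n_0=\lceil C_2H(S+H)c\ell\rceil, \tag{1}$$
where $C_1,C_2$ are large universal constants.

We index *steps* by the buffer size $i$, which runs from $N_0=Kn_0$ to $N=N_0+HT$. Round $t$ uses the models at step $i(t)=N_0+tH$. Step $i$ adds the record $(a_i,x_i)$ and, in each run, replays a record whose index $I_i$ is uniform on $\{1,\dots,i\}$. Let $\mathcal F_i$ be the history through step $i$. We assume $T\ge N_0$, since otherwise our regret bounds are trivial. The symbol $\lesssim$ hides constant factors.

## 3 Stochastic Gradients as a Source of Randomness

### 3.1 Too Much Noise and Too Little

**Example 1.** Take the likelihood $\mathcal N(\theta,1)$ and a standard Gaussian prior. Run the stochastic gradient Langevin algorithm of Mazumdar et al. (2020) on $n$ observations, with the constant batch size and the step size $h\asymp1/n$ of their Theorem 3. Its last update is
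$$\theta\leftarrow(1-h(n+1))\theta+hn\bar X+\sqrt{2h}\,Z,$$
where $\bar X$ is the mean of a fresh minibatch and $Z$ is standard Gaussian.

Given the data, the result has variance at least $(hn)^2\operatorname{Var}(\bar X)$, which almost surely stays bounded away from zero as $n\to\infty$. The posterior variance is $1/(n+1)$. The Wasserstein-2 error therefore does not vanish, contrary to that theorem. The cause is their Lemma 5, which gives the gradient error a second moment of order $n$ when it is of order $n^2$. This issue does not concern their full-gradient results. The phenomenon is known in the sampling literature (Brosse et al., 2018).

A single-sample step of size $\eta$ on the average loss produces stationary variance of order $\eta$. The choice $\eta=c/n$ in Algorithm 1 thus imitates a posterior whose variance is inflated by a factor of order $c$. The next example shows that this noise is needed. It is an instance of the known failure of greedy play (Banihashem et al., 2023).

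**Example 2.** Delete the replay step, so that $\theta_a$ is the empirical law of the records of arm $a$. Let policy 1 pull a Bernoulli arm with mean $\frac12+\Delta$, where $\Delta=1/(24n_0)$. Let policy 2 pull another arm and earn $\frac12$ on every outcome. Its model value always exceeds $\frac12$.

After rewards $X_1,\dots,X_j$, the model value of policy 1 is $(2n_0+\sum_iX_i)/(n_0+j)$. This policy is therefore abandoned forever if the walk $3n_0+\sum_i(2X_i-1)$ reaches zero. By the gambler's ruin formulas, that event has probability $\left(\frac{1-2\Delta}{1+2\Delta}\right)^{3n_0}\ge\frac12$, and the conditional expected hitting time is $36n_0^2$. Hence
$$\mathbb E R(T)\ge \frac{T}{48n_0}-n_0 .$$
With the prior size in (1), this is $T/\operatorname{polylog}(T)$.

Raising $n_0$ to a power of $T$ would spoil the gap-dependent bound instead. Indeed, if the first arm always pays one, policy 2 is played at least $n_0$ times in the first $4n_0+1$ rounds.

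### 3.2 Concentration of the Iterates

Fix a run, an arm $a$ and a function $f$ on $\mathcal X\cup\{\star\}$. Let $G_i(f)$ be the sum of $f$ over the records of arm $a$ among the first $i$. The deviation of the iterate from the exact fit is measured by
$$D_i(f)=n_{a,i}\langle f,\theta_{a,i}\rangle-G_i(f),\qquad D_{N_0}(f)=0.$$
The online step adds $e_x$ to $n_a\theta_a$, so it leaves $D$ unchanged. Let $\theta^-_{a,i}$ be the iterate just before the replay step. That step adds $c\zeta_i$ to $D$, where
$$\zeta_i=\mathbb I\{a_{I_i}=a\}\big(f(x_{I_i})-\langle f,\theta^-_{a,i}\rangle\big).$$
The average of $\zeta_i$ over $I_i$ is $-D_{i-1}/i$. In terms of the martingale differences $\xi_i=\zeta_i+D_{i-1}/i$, we obtain
$$D_j=\omega_{m,j}D_m+c\sum_{i=m+1}^j\omega_{i,j}\xi_i,\qquad \omega_{i,j}=\prod_{l=i+1}^j\Big(1-\frac cl\Big). \tag{2}$$
The weights in (2) are deterministic, although the data are collected adaptively. They also show that the iterate forgets its past only $O(c\log N)$ times during the entire run.

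Call $f$ a *test function* for arm $a$ if $|f|\le1$, $f(\star)=0$ and $f$ has mean zero under $p_a$. Let $\sigma^2$ be its variance. We also define the signed measure
$$\eta_{a,i}=\theta_{a,i}|_{\mathcal X}-(1-\theta_{a,i}(\star))\,p_a,$$
which has total mass zero.

**Theorem 1 (Concentration).** *Fix at most $H+1$ test functions for each arm. With probability at least $1-\delta/2$, the following hold for all runs, arms and steps, with $n=n_{a,i}$. Each fixed test function satisfies*
$$|G_i(f)|\lesssim\sqrt{\ell n\sigma^2}+\ell,\qquad |D_i(f)|\lesssim\sqrt{c\ell n\sigma^2}+c\ell. \tag{3}$$
*Moreover, for every $g:\mathcal X\to\mathbb R$,*
$$\frac{n_0}{2n}\le\theta_{a,i}(\star)\le\frac{3n_0}{2n},\qquad |\langle\eta_{a,i},g\rangle|\lesssim\sqrt{\frac{Sc\ell\operatorname{Var}_{p_a}(g)}n}+\frac{Sc\ell\|g\|_\infty}n. \tag{4}$$

The proof is in Appendix B.

## 4 Regret of Greedy Planning with Replay

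### 4.1 Regret without Mixing

Frequentist analyses of Thompson sampling usually show that each sample is optimistic with constant probability given the past (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). That property fails here, since a pessimistic iterate can remain pessimistic for about $t/c$ rounds. Janz et al. (2024) handle persistent perturbations by choosing at random from an ensemble in each round. We have no such fresh choice.

We use monotonicity instead. Let $O_i$ be a lower bound on the amount by which the model overvalues $\pi^*$, and let $\Phi_i$ be the scale of the replay noise in $O_i$. This scale only decreases as data arrive. If it stays nearly constant over a long block, then with constant probability the noise is optimistic on a constant fraction of that block. In those rounds the policies actually played must have estimation errors at least of order $\Phi$. The sum of these errors is bounded, so one such block bounds $\Phi$ at all later times.

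The next lemma states this argument for general processes. Call a pair of steps $m<j$ *separated* if $\omega_{m,j}\le c^{-1/2}$.

**Lemma 1.** *Let $\kappa,\ell\ge1$, $c=C_1\kappa\ell^3$, $c\le N_0\le T\le e^\ell$ and $\Delta_t\in[0,2]$. Let $\Phi_i>0$ be adapted and nonincreasing, with $\Phi_N\ge e^{-\ell}\Phi_{N_0}$. Suppose there are events $\mathcal E_m\in\mathcal F_m$ and $\mathcal G\subseteq\bigcap_m\mathcal E_m$, and $\mathcal F_j$-measurable variables $Y_{m,j}$, with the following properties.*

**(A)** *For separated pairs, $\mathbb P(Y_{m,j}\ge p_0\Phi_m\mid\mathcal F_m)\ge p_0$ on $\mathcal E_m$.*

**(B)** *On $\mathcal G$, for separated pairs,*
$$Y_{m,j}\ge-C\sqrt\ell\,\Phi_m,\qquad O_j\ge Y_{m,j}-C\Phi_m\sqrt{\kappa\ell\Big(1-\frac{\Phi_j}{\Phi_m}+\frac1c\Big)}.$$

**(C)** *On $\mathcal G$, we have $\Delta_t/2+O_{i(t)}\le w_t$, where $w_t\ge0$ and $\sum_{t\in\mathcal T}w_t\le\sqrt{\alpha|\mathcal T|}+\beta$ for every set $\mathcal T$ of rounds.*

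*If $C_1$ is large enough in terms of $C$ and $p_0>0$, then on $\mathcal G$, outside an event of probability $e^{-\ell}$, every set $\mathcal T$ of rounds satisfies*
$$\sum_{t\in\mathcal T}\Delta_t\lesssim\ell\sqrt{\alpha|\mathcal T|}+\ell^{3/2}\beta+N_0 .$$
*The hidden constant depends only on $C$ and $p_0$.*

The proof is in Appendix C.

### 4.2 Bandits and Markov Decision Processes

To apply Lemma 1, we first linearize the model value. Fix a policy. Let $\mu_v$ be the true probability of reaching node $v$, let $V_v$ be the true expected reward from $v$ onward, and put $U_v(x)=r(v,x)+V_{vx}$. Fix a step and a choice of run at each node, and write $\eta_v$ for the resulting measure $\eta_{a(v),i}$. Summing over internal nodes, define
$$\Lambda=\sum_v\mu_v\langle\eta_v,U_v\rangle,\qquad B=\sum_v\mu_v\frac{n_0}{n_{a(v),i}}.$$

**Lemma 2 (Linearization).** *If (4) holds, the value $\tilde V$ of the policy under the chosen models satisfies*
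$$\Lambda+\frac B{16H}\le\tilde V-V^\pi\le\Lambda+30B.$$

The prior, whose weight is of order $1/n$, therefore absorbs all nonlinear terms. The first-order error, of order $1/\sqrt n$, has to be overcome by the replay noise.

Now take $\pi=\pi^*$. For each of the at most $k$ arms it reaches with positive probability, define
$$\mu_a=\sum_{v:a(v)=a}\mu_v,\qquad g_a(x)=\sum_{v:a(v)=a}\mu_v\,(U_v(x)-V_v),\qquad g_a(\star)=0.$$
Then $g_a/\mu_a$ is a test function. With $\sigma_a^2=\operatorname{Var}_{p_a}(g_a)$, put
$$z_{a,i}=\langle g_a,\theta_{a,i}\rangle,\qquad \phi_{a,i}=\sigma_a\sqrt{\frac c{n_{a,i}}},\qquad \psi_{a,i}=\frac{\mu_an_0}{16Hn_{a,i}}.$$
These are the first-order error, the noise scale and the gain from the prior for arm $a$. We take
$$O_i=\sum_a\Big(\max_{\text{runs}}z_{a,i}+\psi_{a,i}\Big),\qquad \Phi_i=\begin{cases}\big(\sum_a\phi_{a,i}^2\big)^{1/2},&J=1,\\ \sum_a\phi_{a,i},&J=2.\end{cases} \tag{5}$$

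**Lemma 3 (Anti-concentration).** *Unless every $\sigma_a$ is zero, the processes (5) satisfy (A) and (B) with universal constants and $\mathbb P(\mathcal G)\ge1-\delta/2$.*

Combining the three lemmas gives our main result.

**Theorem 2 (Regret of greedy planning with replay).** *Run Algorithm 1 with the parameters (1). Let $S'=1$ for a tabular MDP and $S'=S$ otherwise. With probability at least $1-\delta$,*
$$R(T)\le C\min\left\{\sqrt{\kappa S'KT\ell^7},\ \frac{\kappa S'K\ell^7}{\Delta}\right\}+C\kappa KH(S+H)\ell^7,$$
*where $C$ is a universal constant, $\kappa=k$ for one run, and $\kappa=1$ for two runs.*

Lemmas 2 and 3 and Theorem 2 are proved in Appendix D. Taking $\delta=1/T$ gives the same bound in expectation. For Bernoulli bandits, one run has regret $\tilde O(\min\{\sqrt{KT},K/\Delta\})$.

A tabular MDP with stage-dependent transitions has $K=SAH$ and $k\le SH$. Rescaling the rewards by $H$ gives the following.

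**Corollary 1.** *In such an MDP, with known rewards in $[0,1]$ at each stage, with probability at least $1-\delta$,*
$$R(T)=\begin{cases}\tilde O\big(H^2S\sqrt{AT}+H^4S^2A(S+H)\big)&\text{for one run},\\ \tilde O\big(\sqrt{H^3SAT}+H^3SA(S+H)\big)&\text{for two runs}.\end{cases}$$

The leading term for two runs matches the lower bound of Domingues et al. (2021) up to logarithms. By comparison, the Langevin guarantee of Ishfaq et al. (2024), specialized to tabular features, scales as $(SA)^{3/2}$.

### 4.3 Linear Models

We now let the actions share a parameter and remove the optimistic prior. The actions form a finite spanning subset of $\mathbb R^d$. Action $x$ yields $y=x^\top\theta^*+\epsilon$, where $|x^\top\theta^*|\le1$ and $|\epsilon|\le1$. Given the past and the action, $\epsilon$ has mean zero and variance at least $\nu>0$. Set
$$\ell=\log(4dT/\delta),\qquad c=C_1d\ell^3,\qquad \lambda=(C_2c^2d\ell)^{-1},\qquad \Sigma_i=\sum_{l\le i}x_lx_l^\top .$$

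The learner first plays a fixed design of $N_0$ actions such that $x^\top\Sigma_{N_0}^{-1}x\le\lambda$ for every action $x$. By the Kiefer–Wolfowitz theorem, this is possible with $N_0\le d/\lambda+d(d+1)/2$ (Lattimore and Szepesvári, 2020, Theorem 21.1). It sets $\theta_{N_0}$ to the least-squares estimate.

For $T$ further rounds it plays $x_i\in\arg\max_xx^\top\theta_{i-1}$ and updates
$$\theta_i^-=\theta_{i-1}+\Sigma_i^{-1}x_i(y_i-x_i^\top\theta_{i-1}),\qquad \theta_i=\theta_i^-+c\,\Sigma_i^{-1}x_{I_i}(y_{I_i}-x_{I_i}^\top\theta_i^-).$$
This is greedy recursive least squares with one replayed observation per round.

**Theorem 3 (Regret in linear bandits).** *There are $C_1,C_2,C$, depending only on $\nu$, such that with probability at least $1-\delta$ the total regret, including the initial design, is at most*
$$C\min\left\{\sqrt{d^3T\ell^7},\ \frac{d^3\ell^7}\Delta\right\}+Cd^4\ell^7,$$
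*where $\Delta$ is the smallest positive gap of an action.*

The proof is in Appendix E.

## 5 Conclusions

The randomness of experience replay can replace posterior sampling. One replayed record per observation gives near-optimal exploration, even though the resulting chain is far from mixing between rounds and no noise is injected.

The results have limitations. The learner is model-based and uses an exact planner. Its step sizes depend on counts or on a Gram matrix, and are tuned to the horizon. Rewards are bounded, and the gap-dependent bounds carry more logarithmic factors than those of exact Thompson sampling. We do not know whether the factor $\sqrt k$ is necessary for one run, or whether similar guarantees hold for model-free updates or nonlinear parametric likelihoods.

## References

- M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *AISTATS*, 2017.
- S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.
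- S. Agrawal and R. Jia. Optimistic posterior sampling for reinforcement learning: worst-case regret bounds. *NeurIPS*, 2017.
- S. Ahn, A. Korattikara and M. Welling. Bayesian posterior sampling via stochastic gradient Fisher scoring. *ICML*, 2012.
- J. Asmuth, L. Li, M. Littman, A. Nouri and D. Wingate. A Bayesian sampling approach to exploration in reinforcement learning. *UAI*, 2009.
- M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- K. Banihashem, M. Hajiaghayi, S. Shin and A. Slivkins. Bandit social learning under myopic behavior. *NeurIPS*, 2023.
- N. Brosse, A. Durmus and É. Moulines. The promises and pitfalls of stochastic gradient Langevin dynamics. *NeurIPS*, 2018.
- Q. Ding, C.-J. Hsieh and J. Sharpnack. An efficient algorithm for generalized linear bandit: online stochastic gradient descent and Thompson sampling. *AISTATS*, 2021.
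- O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*, 2021.
- D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- H. Ishfaq et al. Provable and practical: efficient exploration in reinforcement learning via Langevin Monte Carlo. *ICLR*, 2024.
- D. Janz, A. Litvak and C. Szepesvári. Ensemble sampling for linear bandits: small ensembles suffice. *NeurIPS*, 2024.
- B. Kveton et al. Garbage in, reward out: bootstrapping exploration in multi-armed bandits. *ICML*, 2019.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- L.-J. Lin. Self-improving reactive agents based on reinforcement learning, planning and teaching. *Machine Learning*, 1992.
- S. Mandt, M. Hoffman and D. Blei. Stochastic gradient descent as approximate Bayesian inference. *JMLR*, 2017.
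- E. Mazumdar, A. Pacchiano, Y.-A. Ma, P. Bartlett and M. Jordan. On Thompson sampling with Langevin algorithms. arXiv:2002.10002, 2020.
- I. Osband, C. Blundell, A. Pritzel and B. Van Roy. Deep exploration via bootstrapped DQN. *NeurIPS*, 2016.
- A. Pacchiano et al. Towards tractable optimism in model-based reinforcement learning. *UAI*, 2021.
- M. Phan, Y. Abbasi-Yadkori and J. Domke. Thompson sampling with approximate inference. *NeurIPS*, 2019.
- T. Schaul, A. Barreto, J. Quan and G. Ostrovski. The phenomenon of policy churn. *NeurIPS*, 2022.
- I. Szita and A. Lőrincz. The many faces of optimism: a unifying approach. *ICML*, 2008.
- W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.
- D. Tiapkin et al. Optimistic posterior sampling for reinforcement learning with few samples and tight guarantees. *NeurIPS*, 2022.
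- D. Tiapkin et al. Model-free posterior sampling via learning rate randomization. *NeurIPS*, 2023.
- W. Wang, H. Zheng, G. Lin, W. Deng and P. Xu. Rethinking Langevin Thompson sampling from a stochastic approximation perspective. arXiv:2510.05023, 2025.
- P. Xu, H. Zheng, E. Mazumdar, K. Azizzadenesheli and A. Anandkumar. Langevin Monte Carlo for contextual bandits. *ICML*, 2022.
- H. Zheng, W. Deng, C. Moya and G. Lin. Accelerating approximate Thompson sampling with underdamped Langevin Monte Carlo. *AISTATS*, 2024.

## Appendix A: Notation and Standard Tools

In the concentration and anti-concentration estimates, $C$ and the constants hidden in $\lesssim$ do not depend on $C_1,C_2$, once these are large enough. We fix $C_1,C_2$ last. Within step $i$, the record is revealed before the replay indices. Ties in planning are broken by a fixed rule, so $a_i$ is $\mathcal F_{i-1}$-measurable.

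**Freedman's inequality.** Consider at most $N$ martingale differences with $|X_i|\le b$, and let $\mathcal V$ be the sum of their conditional variances. Freedman (1975) shows that
$$\mathbb P\Big(\sum_iX_i\ge s,\ \mathcal V\le w\Big)\le\exp\Big(-\frac{s^2}{2w+2bs}\Big).$$
Take a union bound over both signs and over $w=b^2,2b^2,\dots,Nb^2$. For $u\ge1$, with probability at least $1-2Ne^{-u}$,
$$\Big|\sum_iX_i\Big|\lesssim\sqrt{u\mathcal V}+ub. \tag{6}$$
Appendices B and D apply (6) to polynomially many sums in $S,K,H$ and $N\le2HT$. With $u$ a large multiple of $\ell$, all these bounds hold on one event $\mathcal G$ of probability at least $1-\delta/2$.

**Anti-concentration.** The Paley–Zygmund inequality gives $\mathbb P(X\ge\mathbb EX/2)\ge(\mathbb EX)^2/(4\mathbb EX^2)$ whenever $\mathbb EX>0$. Let $W$ have variance $s^2>0$ and be a sum of independent centered terms, each bounded by $s$. Then $\mathbb EW^4\le4s^4$, and Hölder's inequality gives $\mathbb E|W|\ge s/2$. Consequently,
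$$\mathbb EW_+\ge s/4,\qquad \mathbb P(W\ge s/8)\ge1/64. \tag{7}$$

**Weights.** The difference $\omega_{i,j}^2-\omega_{i-1,j}^2$ lies between $\frac ci\omega_{i,j}^2$ and $\frac{2c}i\omega_{i,j}^2$. Telescoping, and using $1-x\le e^{-x}$, gives
$$\frac{1-\omega_{m,j}^2}2\le\sum_{i=m+1}^j\frac ci\omega_{i,j}^2\le1,\qquad \omega_{m,j}\le e^{-c(j-m)/j}. \tag{8}$$
For separated pairs the sum is at least $1/4$.

## Appendix B: Concentration Proof

**Proof of Theorem 1.** Fix a run and an arm, and omit them from the notation. Add to the given test functions the $S$ functions $\mathbb I_{\{x\}}-p(x)\mathbb I_{\mathcal X}$.

For a test function $f$, apply (6) to the differences $\mathbb I\{a_i=a\}f(x_i)$ and $\mathbb I\{a_i=a\}(f(x_i)^2-\sigma^2)$. This gives the first bound in (3) and, for all $m\le j$,
$$\big|G_j(f^2)-G_m(f^2)-(n_j-n_m)\sigma^2\big|\le\tfrac12(n_j-n_m)\sigma^2+C\ell. \tag{9}$$

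Now let $f$ be a test function or $\mathbb I_{\{\star\}}$. Then $|\xi_i|\le4$. Since $\langle f,\theta_i^-\rangle=(G_i(f)+D_{i-1})/n_i$, the conditional variance of $\xi_i$ is at most
$$\frac1i\Big(G_i(f^2)+\frac{D_{i-1}^2}{n_i}\Big).$$
By (2), (6) and (8), for all $j$,
$$|D_j|\lesssim\sqrt{c\ell\,G_j(f^2)}+\sqrt{\frac{c\ell}{n_0}}\max_{i<j}|D_i|+c\ell.$$
The sequence $G_j(f^2)$ is nondecreasing and $n_0\ge C_2c\ell$. Taking running maxima and absorbing the middle term yields
$$|D_j|\lesssim\sqrt{c\ell\,G_j(f^2)}+c\ell.$$
Together with (9) at $m=N_0$, this proves (3).

For $f=\mathbb I_{\{\star\}}$ we have $G_j(f)=G_j(f^2)=n_0$, so $|D_j|\le n_0/2$. This is the first part of (4).

For the added test functions, (3) gives $|\eta(x)|\lesssim\sqrt{c\ell p(x)/n}+c\ell/n$. Since $\eta$ has mass zero, we may center $g$ under $p$. Summing over $x$ and applying Cauchy–Schwarz proves the second part of (4). $\square$

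## Appendix C: Regret without Mixing

**Proof of Lemma 1.** Write $\Phi(t)=\Phi_{i(t)}$ and $O(t)=O_{i(t)}$.

*Step 1: the noise scale decreases.* We show that
$$\Phi(t)\lesssim\sqrt{\alpha/t}+\beta/t\qquad\text{for }N_0\le t\le T. \tag{10}$$
Fix $t$. Let $Q=\lceil C_3\kappa\ell^2\rceil$, where $C_3$ is large in terms of $C$ and $p_0$, and take $C_1\ge16C_3$. Since $t\ge c\ge2Q$, the integer $L=\lfloor t/(2Q)\rfloor$ is at least $t/(4Q)$.

Divide the first $2QL$ rounds into $Q$ blocks of length $2L$. Within a block, let $m$ be the step used by its first round, and let $j$ range over the steps used by its last $L$ rounds. We have $j-m\ge LH$ and $j\le2tH$. By (8),
$$\omega_{m,j}\le e^{-c/(8Q)}\le e^{-\ell}\le1/c,$$
so these pairs are separated.

Call the block *lucky* if $\mathcal E_m$ fails, or if $Y_{m,j}\ge p_0\Phi_m$ for at least $p_0L/2$ of these $j$. A variable in $[0,1]$ with mean at least $p_0$ is at least $p_0/2$ with probability at least $p_0/2$. By (A), each block is therefore lucky with conditional probability at least $p_0/2$.

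Luckiness is determined before the next block begins. By the Azuma–Hoeffding inequality, at least $p_0Q/4$ blocks are lucky, except with probability $e^{-p_0^2Q/8}\le e^{-2\ell}$. A union bound over $t$ costs at most $e^{-\ell}$. From now on we work on $\mathcal G$, outside this exceptional event.

The total decrease of $\log\Phi$ is at most $\ell$. Each of the following conditions therefore fails for at most $p_0Q/16$ blocks:

- $\log\Phi$ decreases by at most $16\ell/(p_0Q)$ over the block;
- the sum of $w_s$ over the block is at most $\frac{16}{p_0Q}\sum_{s<t}w_s$.

Some lucky block satisfies both. In that block, the error term in (B) is at most
$$C\Phi_m\sqrt{\frac{16\kappa\ell^2}{p_0Q}+\frac{\kappa\ell}c}\le\frac{p_0\Phi_m}2.$$
Since $\mathcal E_m$ holds on $\mathcal G$, at least $p_0L/2$ rounds $s$ of the block have $w_s\ge O(s)\ge p_0\Phi_m/2$. Hence
$$\frac{p_0^2L}4\Phi_m\le\frac{16}{p_0Q}\big(\sqrt{\alpha t}+\beta\big).$$
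As $QL\ge t/4$ and $\Phi(t)\le\Phi_m$, this proves (10).

*Step 2: summing the pessimism.* Consider the rounds $t\in[s,2s)$, where $s=2^rN_0<T$ and $r\ge1$. Let $L=\lfloor s/(2\kappa)\rfloor\ge s/(4\kappa)$.

Since $i(t)\le3sH$, the pair $(i(t-L),i(t))$ has weight at most $e^{-c/(12\kappa)}\le e^{-\ell}$ and is separated. By (B), the negative part of $O(t)$ satisfies
$$O(t)_-^2\lesssim\ell\,\Phi(s/2)^2+\kappa\ell\,\Phi(s/2)\big(\Phi(t-L)-\Phi(t)\big).$$
The differences telescope to at most $L\Phi(s/2)$. Using (10),
$$\sum_{t\in[s,2s)}O(t)_-^2\lesssim\ell s\,\Phi(s/2)^2\lesssim\ell\,(\alpha+\beta^2/s).$$

Let $\mathcal T_s=\mathcal T\cap[s,2s)$. Cauchy–Schwarz and $|\mathcal T_s|\le s$ give
$$\sum_{t\in\mathcal T_s}O(t)_-\lesssim\sqrt{\ell\alpha|\mathcal T_s|}+\sqrt\ell\,\beta.$$
There are $O(\ell)$ values of $s$, so these sums total $O(\ell\sqrt{\alpha|\mathcal T|}+\ell^{3/2}\beta)$. Finally, $\Delta_t\le2w_t+2O(t)_-$ by (C), and the first $2N_0$ rounds cost at most $4N_0$. $\square$

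## Appendix D: Regret Proofs for Decision Trees

### D.1 Linearization

**Proof of Lemma 2.** Let $b_v=n_0/n_{a(v),i}\le1$, and let $q_v$ be the model probability of $\star$ at $v$. Put $\rho=10^{-4}/H$. By (1) and (4), for large $C_2$,
$$b_v/2\le q_v\le3b_v/2,\qquad |\langle\eta_v,g\rangle|\le\sqrt{\rho b_v\operatorname{Var}(g)}+\rho b_v\|g\|_\infty. \tag{11}$$

Let $\tilde V_v,\Lambda_v,B_v$ be the quantities in the lemma for the subtree rooted at $v$. Then $B_v\le H$. In every subtree, the law of total variance gives
$$\sum_u\mu_u\operatorname{Var}(U_u)=\operatorname{Var}(\text{total reward})\le1/4, \tag{12}$$
where reach probabilities are taken from the root of that subtree. By (11) and Cauchy–Schwarz,
$$|\Lambda_v|\le\tfrac12\sqrt{\rho B_v}+\rho B_v\le\sqrt{\rho B_v}\le0.01.$$

Set $E_v=\tilde V_v-V_v-\Lambda_v$. Since $\tilde V_v\le3$, we have $E_v\le4$. We prove by induction on the height $h$ of $v$ that
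$$\gamma_hB_v\le E_v\le\bar\gamma_hB_v,\qquad \gamma_h=\frac1{8H}\Big(1-\frac h{2H}\Big),\qquad \bar\gamma_h=4\Big(1+\frac2H\Big)^h.$$
This suffices, because $\gamma_H=1/(16H)$ and $\bar\gamma_H\le30$. At leaves, all terms vanish.

At an internal node, omit the subscript $v$ from $b,q,\eta$, and write $p,\theta$ for the true and model laws there. Let $B'=\sum_xp(x)B_{vx}$, so that $B_v=b+B'$. All sums are over $x\in\mathcal X$. Subtracting the value recursions gives
$$E_v=q(2-V_v)+\Big[\langle\eta,\Lambda_{v\cdot}\rangle-q\langle p,\Lambda_{v\cdot}\rangle\Big]+\sum_x\theta(x)E_{vx}.$$
The first term lies in $[b/2,3b]$. By (11), the bracket has absolute value at most
$$\rho\sqrt{bB'}+0.01\rho b+0.015b\le0.02b+10^{-4}B'/H^2.$$

*Lower bound.* Since $\operatorname{Var}(B_{v\cdot})\le HB'$,
$$\sum_x\theta(x)B_{vx}\ge B'-qH-\sqrt{\rho bHB'}-\rho bH\ge\Big(1-\frac1{200H}\Big)B'-2Hb.$$
The induction hypothesis and $\gamma_{h-1}\le1/(8H)$ give
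$$E_v\ge0.23\,b+\Big(\gamma_{h-1}-\frac1{1600H^2}-\frac{10^{-4}}{H^2}\Big)B'\ge\gamma_h(b+B').$$

*Upper bound.* We have $E_{vx}\le g(x):=\min\{4,\bar\gamma_{h-1}B_{vx}\}$ and $\operatorname{Var}(g)\le4\bar\gamma_{h-1}B'$. Therefore
$$\sum_x\theta(x)g(x)\le\bar\gamma_{h-1}B'+2\sqrt{\rho b\bar\gamma_{h-1}B'}+4\rho b\le\Big(1+\frac1H\Big)\bar\gamma_{h-1}B'+0.01b.$$
It follows that $E_v\le4b+\bar\gamma_hB'\le\bar\gamma_hB_v$. $\square$

### D.2 Anti-concentration

**Proof of Lemma 3.** Include $g_a/\mu_a$ among the test functions of Theorem 1, and fix a separated pair $(m,j)$. When discussing one arm and one run, we omit their indices and write $G_i=G_i(g)$ and $D_i=D_i(g)$.

By (1) and (3), on $\mathcal G$,
$$|z_i|\le C\sqrt\ell\,\phi_i+Cc\ell\mu/n_i,\qquad c\ell\mu/n_i\le16\psi_i/C_2. \tag{13}$$
Since $n_i\langle g,\theta_i^-\rangle=G_i+D_{i-1}$, $\sigma\le\mu$ and $n_i\ge c\ell$, we also have
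$$n_i\langle g,\theta_i^-\rangle^2\lesssim c\ell\mu^2,\qquad G_i^2/n_i\lesssim\ell\mu^2. \tag{14}$$

*Step 1: definition of $Y_{m,j}$.* Call the arm *active* if $n_m\sigma^2\ge2n_0\mu^2$. This implies $n_m\ge2n_0$. For an active arm, put $\bar g=G_m/n_m$ and
$$\xi_i^\circ=\mathbb I\{I_i\le m,\ a_{I_i}=a\}\,(g(x_{I_i})-\bar g),\qquad W_a=\frac c{n_m}\sum_{i=m+1}^j\omega_{i,j}\xi_i^\circ.$$
For an inactive arm, put $W_a=\phi_{a,m}$. Define
$$Y_{m,j}=\sum_a\max_{\text{runs}}W_a.$$

The variables $\xi_i^\circ$ involve only records present at step $m$ and later replay indices. Given $\mathcal F_m$, they are therefore centered and independent across steps and runs, whatever the learner does after step $m$. At a given step and run, at most one arm has $\xi_i^\circ\ne0$, so the $W_a$ of distinct arms are uncorrelated. Each summand of $W_a$ is bounded by
$$2c\mu/n_m\le\phi_m\sqrt{2c/n_0}\le\phi_m/(6\sqrt\ell). \tag{15}$$

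*Step 2: property (A).* Let $\mathcal E_m$ be the event that every active arm satisfies
$$n_m\sigma^2/8\le G_m(g^2)-G_m^2/n_m\le2n_m\sigma^2.$$
This event contains $\mathcal G$, by (9), (14), $n_m\ge2n_0$ and $\ell\mu^2\le\ell n_m\sigma^2/(2n_0)$.

The middle expression equals $i$ times the conditional variance of $\xi_i^\circ$. By (8), on $\mathcal E_m$ the conditional variance $s_a^2$ of $W_a$ therefore lies in $[\phi_{a,m}^2/32,\ 2\phi_{a,m}^2]$. By (15), each summand is bounded by $s_a$.

If there are no active arms, then $Y_{m,j}\ge\Phi_m$. Otherwise we distinguish two cases, with sums taken over active arms.

- If $J=1$, apply (7) to $\sum_aW_a$. With probability at least $1/64$, this sum is at least $\frac1{48}(\sum_a\phi_{a,m}^2)^{1/2}$.
- If $J=2$, Jensen's inequality and (7) show that the maximum of the two independent copies of $W_a$ has mean at least $s_a/4$. Its $L^2$ norm is at most $\sqrt2s_a$. By the Minkowski and Paley–Zygmund inequalities, the sum of the maxima is at least $\frac1{48}\sum_a\phi_{a,m}$ with probability at least $1/128$.

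Adding the inactive arms proves (A) with $p_0=1/128$.

Next apply (6) conditionally on $\mathcal F_m$, using (15) and the upper bound on $s_a^2$. On $\mathcal G$ it gives
$$|W_a|\lesssim\sqrt\ell\,\phi_{a,m},\qquad \Big|\sum_{a\text{ active}}W_a\Big|\lesssim\sqrt\ell\,\Phi_m. \tag{16}$$
This proves the first part of (B).

*Step 3: comparison with the iterate.* We claim that on $\mathcal G$, for every arm and run,
$$z_j+\psi_j\ge W_a-C\sqrt\ell\Big(\sqrt{\phi_m^2-\phi_j^2}+\phi_m/\sqrt c\Big). \tag{17}$$

Suppose first that the arm is inactive and $n_j\le2n_m$. Then $n_j\sigma^2\le4n_0\mu^2$, so
$$\phi_j\le32H\sqrt{c/n_0}\,\psi_j\le32\psi_j/\sqrt{C_2\ell}.$$
For large $C_2$, (13) gives $z_j+\psi_j\ge\sqrt2\phi_j\ge\phi_m=W_a$.

If the arm is inactive and $n_j>2n_m$, then $\phi_m^2\le2(\phi_m^2-\phi_j^2)$. In this case (17) follows directly from (13).

Now suppose that the arm is active. By (2),
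$$n_jz_j=G_j+\omega_{m,j}D_m+n_mW_a+M',\qquad M'=c\sum_{i=m+1}^j\omega_{i,j}(\xi_i-\xi_i^\circ).$$
The difference $\xi_i-\xi_i^\circ$ is the centered version of $\zeta_i-\xi_i^\circ$. The latter equals $\bar g-\langle g,\theta_i^-\rangle$ when a record of this arm with index at most $m$ is replayed. It equals $g(x_{I_i})-\langle g,\theta_i^-\rangle$ for a later record of this arm, and is zero otherwise.

By (9) and (14), its conditional second moment is at most
$$\frac Ci\big((n_j-n_m)\sigma^2+c\ell\mu^2\big).$$
Also $|\xi_i-\xi_i^\circ|\le6\mu$. Thus (6) and (8) give
$$|M'|\lesssim\sqrt{c\ell(n_j-n_m)\sigma^2}+c\ell\mu.$$

Note that $\phi_m^2-\phi_j^2=c\sigma^2(n_j-n_m)/(n_mn_j)$. Using also (3), (16) and $\omega_{m,j}\le c^{-1/2}$, we obtain
$$\frac{|M'|}{n_j}\lesssim\sqrt{\ell(\phi_m^2-\phi_j^2)}+\frac{c\ell\mu}{n_j},\qquad \frac{|G_j|+\omega_{m,j}|D_m|}{n_j}\lesssim\sqrt{\frac\ell c}\,\phi_m+\frac{c\ell\mu}{n_j},$$
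$$\Big(1-\frac{n_m}{n_j}\Big)|W_a|\lesssim\sqrt{\ell(\phi_m^2-\phi_j^2)}.$$
The terms $c\ell\mu/n_j$ are absorbed by $\psi_j$ through (13). This proves (17).

Take the maximum over runs in (17) and sum over arms. For either value of $J$, Cauchy–Schwarz gives
$$\sum_a\phi_{a,m}\le\sqrt\kappa\,\Phi_m,\qquad \sum_a\sqrt{\phi_{a,m}^2-\phi_{a,j}^2}\le\sqrt{2\kappa\,\Phi_m(\Phi_m-\Phi_j)}.$$
The second part of (B) follows. $\square$

### D.3 The Regret Bound

**Proof of Theorem 2.** We first verify (C). Let $\Lambda_t$ be the linear term of Lemma 2 for the policy and runs chosen in round $t$. Put $u_t=\sum_v\mu_v/n_{a(v),i(t)}$, summing over the nodes of $\pi_t$.

The planner could have chosen $\pi^*$ and used, for each arm, the run with the larger $z_a$. Applying both sides of Lemma 2 gives
$$\Delta_t+O_{i(t)}\le\Lambda_t+30n_0u_t.$$
By (4), (12) and Cauchy–Schwarz,
$$\Lambda_t\lesssim\sqrt{Sc\ell u_t}+Sc\ell u_t.$$

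In a tabular MDP we improve this by splitting off the optimal value function, following Azar et al. (2017). Include the $H$ centered optimal value functions among the test functions of each arm. Let $\Gamma_v\in[0,1]$ be the optimal value at the state and stage of $v$, minus $V_v$. Then
$$U_v=U_v^*-\Gamma_{v\cdot},$$
where $U_v^*$ is the next-stage optimal value function plus a constant.

The Bellman inequality gives $\Gamma_v\ge\langle p_{a(v)},\Gamma_{v\cdot}\rangle$, so the mean of $\Gamma$ at each depth is at most $\Delta_t$. Together with (12), this yields
$$\sum_v\mu_v\operatorname{Var}(\Gamma_{v\cdot})\le H\Delta_t,\qquad \sum_v\mu_v\operatorname{Var}(U_v^*)\le\tfrac12+2H\Delta_t.$$
Apply (3) to $U_v^*$ and (4) to $\Gamma_{v\cdot}$. Then
$$\Lambda_t\le C\Big(\sqrt{c\ell u_t}+\sqrt{SHc\ell u_t\Delta_t}+Sc\ell u_t\Big)\le\frac{\Delta_t}2+C\sqrt{c\ell u_t}+Cn_0u_t.$$
In both cases we may take $w_t=C(\sqrt{S'c\ell u_t}+n_0u_t)$.

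The variable $u_t$ is the conditional mean of $\hat u_t$, the sum of $1/n_{a,i(t)}$ over the $H$ pulls of round $t$. Since $n_0\ge H$, we have $\hat u_t\le1$. The inequality $x\le2\log(1+x)$ on $[0,1]$ gives $\sum_t\hat u_t\le2K\log N$. By (6),
$$\sum_tu_t\le2K\log N+C\Big(\ell\sum_tu_t\Big)^{1/2}+C\ell,$$
and hence $\sum_tu_t\lesssim K\ell$. Property (C) therefore holds with $\alpha\lesssim S'Kc\ell^2$ and $\beta\lesssim Kn_0\ell$.

If some $\sigma_a$ is positive, then $\Phi_N/\Phi_{N_0}\ge N^{-1/2}\ge e^{-\ell}$, so Lemmas 1 and 3 apply. If all $\sigma_a$ vanish, then $O_i\ge0$ by (13), and (C) alone suffices. In either case, with probability at least $1-\delta$, every set $\mathcal T$ satisfies
$$\sum_{t\in\mathcal T}\Delta_t\lesssim\sqrt{\kappa S'K|\mathcal T|\ell^7}+\kappa KH(S+H)\ell^7.$$

Taking all rounds gives the first bound. For the second, take $\mathcal T=\{t:\Delta_t>0\}$, which has size at most $R(T)/\Delta$. Then use the fact that $R\le\sqrt{xR}+y$ implies $R\le x+2y$. $\square$

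## Appendix E: Regret Proof for Linear Models

**Proof of Theorem 3.** We apply Lemma 1 with $H=1$ and $\kappa=d$. The initial design has length $N_0\lesssim d^4\ell^7$, so we may assume $T\ge N_0$.

The algorithm is equivariant under linear changes of coordinates, so take $\Sigma_{N_0}=I$. Every action then has $\|x\|^2\le\lambda$. It follows that $I\preceq\Sigma_i\preceq NI$ and, by taking traces, that $N_0\ge d/\lambda\ge c$. We write $\|h\|_\Sigma^2=h^\top\Sigma h$.

For vector martingale differences with $\|X_i\|\le b$, apply (6) with $u=Cd\ell$ on a $1/N$-net of the unit sphere. The net has at most $(3N)^d$ points. Passing to the nearest net point gives, simultaneously for all $h$,
$$\Big|h^\top\sum_iX_i\Big|\lesssim\Big(d\ell\sum_i\mathbb E[(h^\top X_i)^2\mid\text{past}]\Big)^{1/2}+d\ell b\|h\|. \tag{18}$$
Let $\mathcal G$ be the event that all applications of (6) and (18) below hold. It has probability at least $1-\delta/2$. We always use (18) with $b\lesssim c\sqrt\lambda$, so its last term is $O(\sqrt{d\ell}\,\|h\|)$.

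*Step 1: concentration.* Let $\hat\theta_i$ be the least-squares estimate. Define
$$G_i=\sum_{l\le i}x_l\epsilon_l,\qquad D_i=\Sigma_i(\theta_i-\hat\theta_i),\qquad e(\theta)=\max_x|x^\top(\theta-\theta^*)|.$$
The online step preserves $D$. The replay step adds $c\zeta_i$, where $\zeta_i=x_{I_i}(y_{I_i}-x_{I_i}^\top\theta_i^-)$ has conditional mean $-D_{i-1}/i$. Thus (2) holds again.

By (18), $\|G_i\|_{\Sigma_i^{-1}}\lesssim\sqrt{d\ell}$. In particular, $e(\hat\theta_i)\le c^{-1/2}$.

To keep the replay increments bounded, multiply them by the predictable indicator of $e(\theta_i^-)\le1$. As long as these indicators equal one, the conditional variance of $h^\top\xi_i$ is at most $4\|h\|_{\Sigma_i}^2/i$. Then (8) and (18) give
$$\|D_j\|_{\Sigma_j^{-1}}\lesssim\sqrt{cd\ell}. \tag{19}$$
Since $\theta_{j+1}^--\theta^*=\Sigma_{j+1}^{-1}(G_{j+1}+D_j)$, we deduce that
$$e(\theta_{j+1}^-)\le C\sqrt{\lambda cd\ell}\le c^{-1/2}.$$
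Induction from $D_{N_0}=0$ shows that on $\mathcal G$ all the indicators equal one, and that both bounds hold at every step.

*Step 2: property (C).* Let $x^*$ be an optimal action and put $O_i=x^{*\top}(\theta_i-\theta^*)$. For $i=i(t)$, greediness and (19) give
$$\Delta_t+O_i\le x_{i+1}^\top(\theta_i-\theta^*)\lesssim\sqrt{cd\ell}\,\|x_{i+1}\|_{\Sigma_i^{-1}}.$$
The matrix determinant lemma gives $\sum_i\|x_{i+1}\|^2_{\Sigma_i^{-1}}\le2\log\det\Sigma_N\le2d\ell$. Hence (C) holds with $\alpha\lesssim cd^2\ell^2$ and $\beta=0$.

If $x^*=0$, then $O_i=0$ and (C) already gives the required bound. Otherwise put
$$h_i=\Sigma_i^{-1}x^*,\qquad \Phi_i=\sqrt c\,\|x^*\|_{\Sigma_i^{-1}}=\sqrt c\,\|h_i\|_{\Sigma_i}.$$
The process $\Phi_i$ is positive and nonincreasing, with $\Phi_N/\Phi_{N_0}\ge N^{-1/2}$.

*Step 3: property (A).* Let $\mathcal E_m$ be the event that $e(\hat\theta_m)\le c^{-1/2}$ and
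$$\sum_{l\le m}(h^\top x_l)^2\epsilon_l^2\ge\frac\nu2\|h\|_{\Sigma_m}^2\qquad\text{for all }h.$$
To see that $\mathcal G\subseteq\mathcal E_m$, apply (6) on the same net to the centered versions of $(h^\top x_l)^2\epsilon_l^2$. For unit $h$, these are bounded by $\lambda$ and have total conditional variance at most $\lambda\|h\|_{\Sigma_m}^2$. Passing from the net to the sphere changes their sum by at most $2\lambda$. The deviation is thus $O(\sqrt{d\ell\lambda}\,\|h\|^2_{\Sigma_m})$, which is at most $\frac\nu2\|h\|_{\Sigma_m}^2$ for large $C_1$.

For a separated pair, define
$$\xi_i^\circ=\mathbb I_{\mathcal E_m}\mathbb I\{I_i\le m\}\,x_{I_i}(y_{I_i}-x_{I_i}^\top\hat\theta_m),\qquad M=c\sum_{i=m+1}^j\omega_{i,j}\xi_i^\circ,\qquad Y_{m,j}=h_m^\top M.$$
Given $\mathcal F_m$, the $\xi_i^\circ$ are independent, and the normal equations show that they are centered.

On $\mathcal E_m$, the triangle inequality and (8) show that the conditional variance of $Y_{m,j}$ is at most $4\Phi_m^2$ and at least
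$$\tfrac14\big(\sqrt{\nu/2}-c^{-1/2}\big)^2\Phi_m^2\ge\nu\Phi_m^2/16.$$
Each summand is bounded by $2\sqrt{c\lambda}\,\Phi_m\le2\Phi_m/\sqrt c$. For large $C_1$, (7) gives (A) with $p_0$ depending only on $\nu$. The scalar inequality (6) gives $|Y_{m,j}|\lesssim\sqrt\ell\,\Phi_m$ on $\mathcal G$.

*Step 4: property (B).* Write $D_j=\omega_{m,j}D_m+M+M'$, where $M'=c\sum_i\omega_{i,j}(\xi_i-\xi_i^\circ)$.

On $\mathcal G$, the vector $\zeta_i-\xi_i^\circ$ is a multiple of $x_{I_i}$. Its coefficient is at most $2c^{-1/2}$ in absolute value if $I_i\le m$, and at most $2$ otherwise. Hence (8) and (18) give, for all $h$,
$$|h^\top M'|\lesssim\sqrt{cd\ell}\,\|h\|_{\Sigma_j-\Sigma_m}+\sqrt{d\ell}\,\|h\|_{\Sigma_j},\qquad |h^\top M|\lesssim\sqrt{cd\ell}\,\|h\|_{\Sigma_m}.$$

Direct expansion gives the two identities
$$O_j-Y_{m,j}=h_j^\top G_j+\omega_{m,j}h_j^\top D_m+(h_j-h_m)^\top M+h_j^\top M',$$
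$$\|h_j-h_m\|_{\Sigma_m}^2+\|h_j\|^2_{\Sigma_j-\Sigma_m}=(\Phi_m^2-\Phi_j^2)/c.$$
Combining them with (19) and $\omega_{m,j}\le c^{-1/2}$ yields
$$|O_j-Y_{m,j}|\lesssim\sqrt{d\ell/c}\;\Phi_m+\sqrt{d\ell(\Phi_m^2-\Phi_j^2)}.$$
This proves (B) with $\kappa=d$.

Lemma 1 now shows that, with probability at least $1-\delta$, every set $\mathcal T$ of rounds satisfies
$$\sum_{t\in\mathcal T}\Delta_t\lesssim\sqrt{d^3\ell^7|\mathcal T|}+N_0.$$
Choosing $\mathcal T$ as in Appendix D.3, and adding at most $2N_0$ for the initial design, completes the proof. $\square$
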